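# How Safe Is Local CQR Smoothing with a Fixed Number of Quantiles?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local composite-quantile-regression (CQR) smoothing is used with a small number $q$ of quantiles, but its efficiency guarantees are limits as $q\to\infty$. We derive guarantees for each fixed $q$, assuming symmetric errors. Consider the asymptotic variance of local linear CQR at an interior point, divided by that of local least squares. Over finite-variance densities $f$ with $f^{-2}$ convex, which include all log-concave densities, the maximum of this ratio is exactly $1+2/q$. Over unimodal densities its supremum is $3(1+1/q)^2$ for $q\ge2$, which does not approach one. We also prove a Hodges–Lehmann inequality for fixed $q$ that needs no moment or shape condition: the variance factor of the derivative estimate is less than $125/108$ times that of the function estimate. Finally, we construct a modified estimator with fixed weights. At interior points its asymptotic variance for the regression function never exceeds that of local linear CQR. When $f^{-2}$ is convex, it obeys the bound $1+2/q$ for every polynomial degree and derivative, and at boundary points as well.

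**Key words and phrases:** Asymptotic efficiency; Composite quantile regression; Hodges–Lehmann bound; Local polynomial regression; Log-concavity

## 1 Introduction

Let $(t_i,y_i)$, $i=1,\ldots,n$, be a random sample from the model
$$Y=m(T)+\sigma(T)\epsilon, \tag{1.1}$$
where $\epsilon$ is independent of $T$ and has a symmetric density $f$. Building on Zou & Yuan (2008), Kai, Li & Zou (2010) estimate $m$ by fitting $q$ local quantile regressions with common slopes and averaging the intercepts. The leading bias is that of local least squares. The variance is multiplied by a factor $R_1(q)$ for the regression function and by a factor $R_2(q)$ for its derivative. They call the method safe because $R_1(q)\to1$ and $\lim R_2(q)\le125/108$ as $q\to\infty$.

The first limit also says that the gain in estimating $m$ disappears, so in practice one takes $q=5$ or $q=9$. The limits say nothing about these values. This paper asks how much can be lost at a given $q$.

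Worst-case efficiencies are classical for the median and the Wilcoxon procedure (Hodges & Lehmann 1956), for normal scores (Chernoff & Savage 1958) and for trimmed means (Bickel 1965, Bickel & Lehmann 1975). Feng, Zou & Wang (2012) carry the Wilcoxon bound over to local smoothing. Apart from the median, all these procedures use a continuum of quantiles. Other methods improve on local CQR or local least squares by estimating the error density or its score (Sun, Gai & Lin 2013, Zhao & Xiao 2014, Young, Shah & Samworth 2026). Bloznelis, Claeskens & Zhou (2019) compare pooled and averaged quantile regressions for fixed $q$. We know of no worst-case bound for the equally weighted estimator with $1<q<\infty$.

Our results are as follows.

- We find the exact worst case of $R_1(q)$ in two classes of unit-variance densities. It is $1+2/q$ when $f^{-2}$ is convex. It is $3(1+1/q)^2$ when $f$ is symmetric and unimodal and $q\ge2$.
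- We find the best constant $\lambda_q$ such that $R_2(q)\le\lambda_qR_1(q)$ without moment or shape conditions. It is below $125/108$ for every $q$ and tends to that value. This yields bounds for derivatives and for boundary points.
- We give a modified estimator, computed by one linear program with fixed weights, whose variance factor never exceeds $R_1(q)$ under symmetric errors. Its worst case over symmetric unimodal densities is at most $1+O(q^{-1}\log q)$.

Section 2 treats the regression function, and section 3 treats derivatives and boundary points. Section 4 gives numerical values. Section 5 contains the theory for general polynomial degree and all proofs.

## 2 Estimation of regression function

Throughout, $f$ is positive and continuous on an open interval and zero outside it, and $F$ is its distribution function. Put $\tau_k=k/(q+1)$ and $\rho_\tau(x)=x\{\tau-I(x<0)\}$. The local linear CQR estimator minimizes
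$$\sum_{k=1}^q\sum_{i=1}^n\rho_{\tau_k}\{y_i-a_k-b(t_i-t_0)\}K\Big(\frac{t_i-t_0}{h}\Big) \tag{2.1}$$
and sets $\hat m(t_0)=q^{-1}\sum_k\hat a_k$.

Let $f_k=f\{F^{-1}(\tau_k)\}$, let $\mathbf g$ be the vector with entries $g_k=1/f_k$, and let $\Sigma$ be the $q\times q$ matrix with entries $\tau_k\wedge\tau_l-\tau_k\tau_l$. For a positive vector $w$, define
$$R_1(q)=\frac{\mathbf g^T\Sigma\mathbf g}{q^2},\qquad R(w)=\frac{w^T\Sigma w}{(\sum_kw_kf_k)^2},\qquad R_2(q)=R(\mathbf 1). \tag{2.2}$$
Note that $\mathbf 1^T\Sigma\mathbf 1=q(q+2)/12$.

When $\epsilon$ has variance one, $R_1(q)$ is the ratio of the asymptotic variance of $\hat m(t_0)$ to that of local least squares at an interior point. With optimal bandwidths, the asymptotic relative efficiency (ARE) in mean squared error is $R_1(q)^{-4/5}$ (Kai et al. 2010).

### 2.1 Worst-case relative efficiency

Without a shape condition $R_1(q)$ is unbounded, because $f$ may nearly vanish at one of the quantiles. We consider two classes of densities with mean zero and variance one:

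- $\mathcal C$, the densities for which $f^{-2}$ is convex on the interval where $f>0$;
- $\mathcal U$, the symmetric unimodal densities.

**Remark 1.** The class $\mathcal C$ contains the standardized log-concave densities and the standardized $t$ densities with finite variance. It also contains every standardized normal scale mixture whose standard deviations lie within a factor of three.

To see the last claim, note that the defining condition is $(\log f)''\le2\{(\log f)'\}^2$. If $\Lambda$ has the conditional law of the precision given $\epsilon=x$, then $(\log f)'=-xE\Lambda$ and $(\log f)''=-E\Lambda+x^2\operatorname{Var}\Lambda$. The Kantorovich inequality gives $\operatorname{Var}\Lambda\le(16/9)(E\Lambda)^2$, which suffices.

**Theorem 2.1.** *For every $q\ge1$ and every $f\in\mathcal C$,*
$$R_1(q)\le1+\frac2q, \tag{2.3}$$
*with equality if and only if $f$ is uniform. Hence the smallest ARE over symmetric members of $\mathcal C$ is $\{q/(q+2)\}^{4/5}$.*

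On this class, $q=9$ guarantees an ARE of $0.85$, and $q=31$ guarantees $0.95$. The proof relies on the equal spacing of the levels $\tau_k$.

For $q=1$ the bound is $3$, which is the classical bound for the median and holds on all of $\mathcal U$. One might therefore expect (2.3) to extend to $\mathcal U$. It does not.

**Theorem 2.2.** *For every $q\ge2$,*
$$\sup_{f\in\mathcal U}R_1(q)=3\Big(1+\frac1q\Big)^2. \tag{2.4}$$

Thus the limit $R_1(q)\to1$ is not uniform on $\mathcal U$. In the worst case over this class, every $q\ge2$ does worse than the local median.

**Remark 2.** Large losses occur even for contaminated normal errors. Take $(1-\alpha)N(0,s^2)+\alpha N(0,1)$ with $q\ge2$. Let $s\to0$ and then $\alpha\downarrow2/(q+1)$. Then $g_1=g_q\to(q+1)\sqrt{\pi/2}$, the other $g_k$ tend to zero, and the variance tends to $2/(q+1)$. After standardization, $R_1(q)\to(\pi/2)(1+1/q)^2$. For $q=9$ this is an ARE of $0.59$.

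### 2.2 The balanced local CQR estimator

We change (2.1) in two ways. The check losses receive fixed weights, and the intercepts are required to be symmetric about their centre.

Let $w^*$ be the unique positive solution of
$$w_k^*\,(\Sigma w^*)_k=1,\qquad k=1,\ldots,q \tag{2.5}$$
(see Lemma 5.3). It depends only on $q$. The *balanced local linear CQR estimator* of $m(t_0)$ is the value of $a$ in the minimizer of
$$\sum_{k=1}^qw_k^*\sum_{i=1}^n\rho_{\tau_k}\{y_i-a-d_k-b(t_i-t_0)\}K\Big(\frac{t_i-t_0}{h}\Big)\quad\text{subject to } d_k=-d_{q+1-k}. \tag{2.6}$$
Under conditions (A)–(D) of section 5, which include symmetry of $f$, it has the leading bias of local least squares. Its variance factor is $R_*(q)=R(w^*)$.

Define
$$\theta_k=1-\frac1{2\min(k,\,q+1-k)},\qquad \kappa_q=\Big(1+\frac1q\Big)^2\Big(\frac1q\sum_{k=1}^q\sqrt{\theta_k}\Big)^{-4}.$$
Since $\theta_k\le\sqrt{\theta_k}\le1$, we have $\kappa_q=1+O(q^{-1}\log q)$.

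**Theorem 2.3.**

*(a) For every $q$ and every $f$, with or without moments, $R_*(q)\le R_1(q)$. Equality holds if and only if $\mathbf g\propto w^*$.*

*(b) If $w$ is positive and $R(w)\le R_1(q)$ for all symmetric $f$, then $w\propto w^*$.*

*(c) $R_*(q)\le1+2/q$ on $\mathcal C$, and $R_*(q)\le\kappa_q$ on $\mathcal U$.*

For $q\ge3$, symmetry does not force $\mathbf g\propto w^*$. Local linear CQR is then asymptotically inadmissible at interior points, and the improvement requires no estimate of $f$.

**Remark 3.** Scholz (1974) showed that a rank estimator is never less efficient than the $L$-estimator that is efficient at the same distribution. Part (a) is a discrete form of his comparison. Equation (2.5) identifies the distributions at which the equally weighted average is the best combination of the $q$ quantiles. Our proof adapts the method of Gastwirth & Wolff (1968). The variance $R(w)$ for weighted check losses goes back to Koenker (1984).

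## 3 Estimation of derivative

### 3.1 Worst-case relative efficiency

The local quadratic CQR estimator of $m'(t_0)$ has variance factor $R_2(q)$ and ARE $R_2(q)^{-4/7}$. For fixed $q$, no multiple of the error variance bounds $R_2(q)$ over all $f$. The Hodges–Lehmann inequality does survive if the error variance is replaced by $R_1(q)$.

Let $z$ be the unique positive solution of $z_k^2=\sum_l\Sigma_{kl}/z_l$, $k=1,\ldots,q$, and put
$$\lambda_q=\frac{q^3(q+2)}{12\,(\sum_kz_k)^3}. \tag{3.1}$$

**Theorem 3.1.** *For every $q$ and every $f$, with or without moments,*
$$R_2(q)\le\lambda_qR_1(q), \tag{3.2}$$
*and some symmetric $f$ attains equality. Moreover, $\lambda_q<125/108$ for all $q$, and $\lambda_q\to125/108$. Finally,*
$$1+\frac2q\le\sup_{\mathcal C}R_2(q)\le\lambda_q\Big(1+\frac2q\Big),\qquad \sup_{\mathcal U}R_2(q)\le\lambda_q\kappa_q, \tag{3.3}$$
*and both suprema tend to $125/108$.*

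So the limiting guarantee for the derivative is uniform on $\mathcal U$, although the one for the regression function is not.

The balanced estimator of the derivative has variance factor $R_*(q)$. For $q\ge13$, its guarantee $1+2/q$ on $\mathcal C$ is already better than $125/108$.

### 3.2 Boundary points

Let the support of $T$ have left end point $0$, and let $t_0=ch$ with $c\ge0$. Kai et al. (2010, section 6) state that the ARE is the same there as in the interior. This holds for derivatives. For the regression function, however, the fitted slope contributes to the variance. Huang & Zhan (2022) work with the boundary variance in matrix form and evaluate it for particular error distributions. We bound it for all symmetric ones.

Put $R_{12}(q)=\mathbf g^T\Sigma\mathbf 1/(q\sum_kf_k)$.

**Theorem 3.2.** *Assume conditions (A)–(D) of section 5 with $p=1$, and let $K(x)$ be nonincreasing in $|x|$. At $t_0=ch$, the variance factor $R^{(c)}(q)$ of local linear CQR is a convex combination of $R_1(q)$, $R_{12}(q)$ and $R_2(q)$. The coefficients depend only on $K$ and $c$. Consequently*
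$$R^{(c)}(q)\le\lambda_qR_1(q),$$
*and $R^{(c)}(q)\le\lambda_q(1+2/q)$ if $f\in\mathcal C$.*

For the Epanechnikov kernel at $c=0$, the three coefficients are approximately $0.27$, $0.21$ and $0.52$. The balanced estimator has factor $R_*(q)$ for every $c$.

## 4 Numerical comparisons

The values in this section are computed from the formulas above. Up to scale, (2.5) says that $\phi_k=1/w_k^*$ solves
$$\phi_{k+1}-2\phi_k+\phi_{k-1}=-\text{const}/\phi_k,\qquad \phi_0=\phi_{q+1}=0,$$
so the weights can be found by a one-dimensional search. For $q=5$ they are proportional to $(1.647,\,1.103,\,1,\,1.103,\,1.647)$. For $q=9$ the first five are proportional to $(2.363,\,1.444,\,1.153,\,1.034,\,1)$.

**Table 1.** Worst-case ARE at interior points under symmetric errors, and the constant $\lambda_q$.

| | $q=5$ | $q=9$ | $q=19$ | limit |
|---|---|---|---|---|
| CQR for $m$ over $\mathcal C$ (exact) | 0.76 | 0.85 | 0.92 | 1 |
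| CQR for $m$ over $\mathcal U$ (exact) | 0.31 | 0.35 | 0.38 | 0.42 |
| CQR for $m'$ over $\mathcal C$ (lower bound) | 0.81 | 0.86 | 0.90 | 0.92 |
| Balanced CQR for $m'$ over $\mathcal C$ (lower bound) | 0.83 | 0.89 | 0.94 | 1 |
| $\lambda_q$ | 1.03 | 1.06 | 1.09 | 1.16 |

**Table 2.** ARE for estimating $m$ at an interior point with $q=9$.

| | Normal | Laplace | $t_3$ | $t_4$ | Uniform |
|---|---|---|---|---|---|
| CQR | 0.97 | 1.15 | 1.52 | 1.24 | 0.85 |
| Balanced CQR | 0.97 | 1.28 | 1.59 | 1.26 | 1.01 |

The two estimators are nearly equivalent under normal errors. The balanced estimator gains in both the heavy-tailed and the light-tailed examples.

## 5 Local $p$-polynomial CQR smoothing and proofs

For degree $p\ge1$, replace $b(t_i-t_0)$ in (2.1) and (2.6) by $\sum_{j=1}^pb_j(t_i-t_0)^j$, and estimate $m^{(r)}(t_0)$ by $r!\,\hat b_r$ for $1\le r\le p$. The point $t_0$ is either a fixed interior point or the boundary point $ch$. We use the following conditions, where "near $t_0$" means near $0$ in the boundary case.

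- **(A)** $m$ has $p+1$ continuous derivatives near $t_0$.
- **(B)** The design density $f_T$ and the function $\sigma$ are continuous and positive near $t_0$.
- **(C)** $K$ is a bounded symmetric density with compact support. Also $h\to0$, $nh\to\infty$ and $nh^{2p+3}=O(1)$.
- **(D)** $\epsilon$ is independent of $T$, and $f$ is symmetric.

In the boundary case, let $K$ now denote the kernel restricted to $[-c,\infty)$ and rescaled to integrate to one. This does not change the estimators. Let $P_0=1,P_1,\ldots,P_p$ be the orthonormal polynomials for $K$, and define
$$K_r^*(x)=K(x)\sum_{j=0}^pP_j^{(r)}(0)P_j(x),\qquad B_r=\frac{m^{(p+1)}(t_0)}{(p+1)!}\int x^{p+1}K_r^*(x)\,dx.$$
Write $N=nhf_T(t_0)$. Norms and inner products are those of $L^2(dx)$.

**Theorem 5.1.** *Under (A)–(D), both estimators satisfy, for $0\le r\le p$,*
$$\frac{\sqrt N\,h^r}{\sigma(t_0)}\big\{\hat m^{(r)}(t_0)-m^{(r)}(t_0)-B_rh^{p+1-r}\big\}\xrightarrow{\mathscr L}N(0,V_r).$$
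*For balanced local CQR, $V_r=R_*\|K_r^*\|^2$ for all $r$. For local CQR, $V_r=R_2\|K_r^*\|^2$ when $r\ge1$, and*
$$V_0=R_1\|K\|^2+2R_{12}\langle K,K_0^*-K\rangle+R_2\|K_0^*-K\|^2. \tag{5.1}$$

With unit error variance, local least squares has the same limit with $V_r=\|K_r^*\|^2$ (Fan & Gijbels 1996). By the *variance factor* we mean $V_r/\|K_r^*\|^2$. At an interior point with $p=1$ we have $K_0^*=K$, so the factor in (5.1) reduces to $R_1$.

**Proof of Theorem 5.1.** We follow the convexity argument of Kai et al. (2010), with a different centring. Let $w=\mathbf 1$ or $w=w^*$; both satisfy $w_k=w_{q+1-k}$. Condition on the design, and put $x_i=(t_i-t_0)/h$, $K_i=K(x_i)$, $\sigma_i=\sigma(t_i)$ and $\sigma_0=\sigma(t_0)$.

Let $d_k^0$ solve $\sum_iK_i\{F(d/\sigma_i)-\tau_k\}=0$. It lies between the extreme values of $\sigma_iF^{-1}(\tau_k)$ in the window. Hence $d_k^0/\sigma_i\to F^{-1}(\tau_k)$ uniformly in the window. For large $n$ the solution is unique, and (D) gives $d_k^0=-d_{q+1-k}^0$.

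Let $m_p$ be the Taylor polynomial of $m$ of degree $p$ at $t_0$. Write the $k$th fitted curve as
$$m_p(t)+d_k^0+\sigma_0N^{-1/2}\Big\{u_k+\sum_{j=1}^pv_jP_j(x)\Big\},\qquad x=(t-t_0)/h.$$
The constraint in (2.6) then says that $u_k+u_{q+1-k}$ does not depend on $k$.

By (A) and (C), $\sqrt N(m-m_p)(t_i)/\sigma_0=\beta_nx_i^{p+1}+o(1)$ uniformly in the window, where
$$\beta_n=\frac{\sqrt N\,h^{p+1}m^{(p+1)}(t_0)}{(p+1)!\,\sigma_0}$$
is bounded. Passing to subsequences, we may assume that $\beta_n\to\beta$. Put $\gamma_j=\beta\int KP_jx^{p+1}dx$.

Apply the identity of Knight (1998),
$$\rho_\tau(e-\Delta)-\rho_\tau(e)=-\Delta\{\tau-I(e<0)\}+\int_0^\Delta\{I(e\le s)-I(e\le0)\}\,ds\qquad(e\ne0),$$
with $e=\sigma_i\epsilon_i-d_k^0$. For fixed $(u,v)$ we have $\Delta=O(N^{-1/2})$. The integral has mean $\Delta^2\{f_k+o(1)\}/(2\sigma_0)$ and variance $O(N^{-3/2})$.

Put $\eta_{ik}=\tau_k-I(\sigma_i\epsilon_i<d_k^0)$. We have $\sum_iK_iE\eta_{ik}=0$ by the definition of $d_k^0$, and $\sum_kw_kE\eta_{ik}=0$ by symmetry. So the $\eta_{ik}$ can be centred without changing the terms linear in $(u,v)$. Up to a term free of $(u,v)$, the loss divided by $\sigma_0$ is therefore
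$$\sum_kw_k\Big[\frac{f_k}2\Big\{(u_k-\gamma_0)^2+\sum_{j\ge1}(v_j-\gamma_j)^2\Big\}-u_kZ_{0k}-\sum_{j\ge1}v_jZ_{jk}\Big]+o_p(1),$$
where $Z_{jk}=N^{-1/2}\sum_iK_iP_j(x_i)(\eta_{ik}-E\eta_{ik})$. By the Lindeberg theorem, the $Z_{jk}$ are jointly asymptotically normal with covariances $\Sigma_{kk'}\int K^2P_jP_{j'}$.

By the convexity lemma (Pollard 1991), the minimizer differs by $o_p(1)$ from that of the quadratic. Thus
$$\hat v_j=\gamma_j+\frac{\sum_kw_kZ_{jk}}{\sum_kw_kf_k}+o_p(1). \tag{5.2}$$
Let $\bar u=q^{-1}\sum_k\hat u_k$. Without the constraint, $\bar u=\gamma_0+q^{-1}\sum_kZ_{0k}/f_k+o_p(1)$. With the constraint, $u$ is a constant vector plus an antisymmetric one. These two parts separate in the quadratic, because $w_kf_k$ is symmetric. Hence $\bar u$ is given by the right side of (5.2) with $j=0$.

Finally,
$$\frac{\sqrt N\,h^r}{\sigma_0}\{\hat m^{(r)}(t_0)-m^{(r)}(t_0)\}=\bar u\,I(r=0)+\sum_{j\ge1}\hat v_jP_j^{(r)}(0),$$
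which has the stated asymptotic mean and variance. ∎

The remaining proofs use some further notation. Let $\delta=1/(q+1)$, $\tau_0=0$, $\tau_{q+1}=1$, and call $I_l=(\tau_l,\tau_{l+1})$, $l=0,\ldots,q$, the cells. Let $Q=F^{-1}$ and $g=Q'=1/f(Q)$, so that $g_k=g(\tau_k)$.

A step function on $(0,1)$ with jumps $d_k$ at the points $\tau_k$ has variance $d^T\Sigma d$. For a vector $y$, extended by $y_0=y_{q+1}=0$, the tridiagonal inverse of $\Sigma$ gives
$$\mathcal E(y):=y^T\Sigma^{-1}y=\delta^{-1}\sum_{k=0}^q(y_{k+1}-y_k)^2. \tag{5.3}$$
In particular, if $x$ is positive, then $\Sigma x$ extended by zeros is a concave sequence.

**Lemma 5.2.** *Let $w$ and $y$ be positive vectors. For every $f$,*
$$R(w)\le\frac{q^2\,w^T\Sigma w\;\mathcal E(y)}{(\sum_k\sqrt{w_ky_k})^4}\,R_1(q). \tag{5.4}$$
*Equality holds if and only if $g_k\propto\sqrt{w_k/y_k}$ and $y\propto\Sigma\mathbf g$. If $f\in\mathcal U$ and $y_0,\ldots,y_{q+1}$ is concave, then*
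$$R(w)\le\frac{(q+1)^2\,w^T\Sigma w\;\mathcal E(y)}{(\sum_k\sqrt{w_ky_k\theta_k})^4}. \tag{5.5}$$

*Proof.* Two applications of the Cauchy–Schwarz inequality give
$$\Big(\sum_k\sqrt{w_ky_k}\Big)^2\le\Big(\sum_kw_kf_k\Big)\,\mathbf g^Ty\le\Big(\sum_kw_kf_k\Big)\{\mathbf g^T\Sigma\mathbf g\;\mathcal E(y)\}^{1/2}.$$
This proves (5.4) and the condition for equality.

For (5.5), interpolate $y$ linearly on $[0,1]$. Integration by parts gives $\int gy=-\int Qy'\le\mathcal E(y)^{1/2}$. Assign to $\tau_k$ the cell $I_{k-1}$ if $\tau_k<1/2$, and the cell $I_k$ otherwise. These cells are distinct. On the assigned cell, $g\ge g_k$ by unimodality, and the mean of $y$ is at least $\theta_ky_k$ by concavity. Hence $\delta\sum_kg_ky_k\theta_k\le\mathcal E(y)^{1/2}$. Now use the first Cauchy–Schwarz step with $y_k\theta_k$ in place of $y_k$. ∎

**Lemma 5.3.** *For $a=1$ and $a=2$, the system $(\Sigma x)_k=x_k^{-a}$, $k=1,\ldots,q$, has exactly one positive solution. It satisfies $x_k=x_{q+1-k}$, and it is proportional to $\mathbf g$ for some symmetric $f$ with variance one.*

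*Proof.* The solutions are the critical points of $\frac12x^T\Sigma x-\sum_k\log x_k$ for $a=1$, and of $\frac12x^T\Sigma x+\sum_kx_k^{-1}$ for $a=2$. Each function is strictly convex on the positive orthant and tends to infinity at its boundary and at infinity. So each has exactly one critical point, which is symmetric by uniqueness.

To obtain $f$, interpolate the $x_k$ by a positive continuous function $g$ on $[0,1]$ that is symmetric about $1/2$. Take $Q(u)=\int_{1/2}^ug$ and rescale. ∎

The solution for $a=1$ is $w^*$. The solution for $a=2$ has entries $1/z_k$.

**Proof of Theorem 2.1.** Since $g^2=f^{-2}(Q)$, the function $g$ is locally Lipschitz, with $g'=\frac12(f^{-2})'(Q)$ almost everywhere. Thus $g$ is convex.

Let $\bar Q_l$ and $S_l^2$ be the mean and variance of $Q$ on $I_l$. Then $1=B+W$, where $B$ is the variance of the cell means and $W=\delta\sum_lS_l^2$. We bound each part from below by a multiple of $\mathbf g^T\Sigma\mathbf g$.

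*Between cells.* By Jensen's inequality,
$$\bar Q_k-\bar Q_{k-1}=\int_{-\delta}^{\delta}\Big(1-\frac{|s|}\delta\Big)g(\tau_k+s)\,ds\ge\delta g_k.$$
The entries of $\Sigma$ are positive, so
$$B\ge\delta^2\,\mathbf g^T\Sigma\mathbf g. \tag{5.6}$$

*Within cells.* Let $e_l$ be the value of $g$ at the midpoint of $I_l$, and put $M=\delta\sum_le_l^2$. If $U$ is uniform on $I_l$, Jensen's inequality gives
$$\operatorname{Cov}\{Q(U),U\}=\delta^2\int_0^1g(\tau_l+\delta x)\frac{x(1-x)}2\,dx\ge\frac{\delta^2e_l}{12}.$$
Since $\operatorname{Var}U=\delta^2/12$, the Cauchy–Schwarz inequality yields $S_l^2\ge\delta^2e_l^2/12$. Hence
$$W\ge\delta^2M/12. \tag{5.7}$$

*Comparison with $M$.* The row sums of $\Sigma$ are $s_k=\tau_k(1-\tau_k)/(2\delta)$; put $s_0=s_{q+1}=0$. Using $2g_kg_l\le g_k^2+g_l^2$ and then the convexity of $g^2$, we get
$$\mathbf g^T\Sigma\mathbf g\le\sum_{k=1}^qs_kg_k^2\le\sum_{l=0}^q\frac{s_l+s_{l+1}}2\,e_l^2=\sum_{l=0}^q\frac{s_l+s_{l+1}}2\cdot\frac{e_l^2+e_{q-l}^2}2.$$
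Both factors in the last sum are symmetric about $l=q/2$. The first is concave in $l$ and the second is convex, so they are oppositely ordered. Chebyshev's sum inequality and (5.7) give
$$\mathbf g^T\Sigma\mathbf g\le\frac{q(q+2)}{12}\,M\le\frac{q(q+2)}{\delta^2}\,W. \tag{5.8}$$

Combining (5.6) and (5.8),
$$1=B+W\ge\delta^2\Big\{1+\frac1{q(q+2)}\Big\}\mathbf g^T\Sigma\mathbf g=\frac{\mathbf g^T\Sigma\mathbf g}{q(q+2)}=\frac q{q+2}\,R_1(q).$$
Equality requires equality in (5.7), so $Q$ must be affine on every cell. As $g$ is continuous, it is then constant and $f$ is uniform. Conversely, the uniform density has $g_k^2=12$, and so $R_1(q)=(q+2)/q$. ∎

**Proof of Theorem 2.2.** Let $\Psi$ be the mean-zero step function with jumps $\delta g_k$ at $\tau_k$. Then $\int\Psi^2=(q\delta)^2R_1(q)$. Both $Q$ and $\Psi$ are odd about $1/2$. In particular, $\Psi$ vanishes on a cell that contains $1/2$.

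On a cell $I_l\subset(1/2,1)$ we have
$$0\le\Psi\le A_l:=\delta\sum_{1/2\le\tau_k\le\tau_l}g_k.$$
Since $g$ is nondecreasing on $[1/2,1)$,
$$Q(\tau_l+\delta x)\ge A_l-\delta g_l+\delta g_lx\ge A_lx,\qquad0<x<1.$$
Thus $\int_{I_l}\Psi^2\le3\int_{I_l}Q^2$. Summing over the cells gives $(q\delta)^2R_1(q)\le3$.

For sharpness, note that $\tau_q>1/2$ when $q\ge2$. Take a continuous symmetric $g$ that equals $\eta$ on $[1/2,\tau_q-\eta]$, equals $1$ on $[\tau_q,1)$, and is linear in between. It defines a symmetric unimodal density. As $\eta\to0$, we have $\int\Psi^2\to2\delta^3$ and $\int Q^2\to2\delta^3/3$. Rescaling to variance one gives (2.4). ∎

**Proof of Theorem 2.3.** Take $w=w^*$ and $y=\Sigma w^*$. Then $w_ky_k=1$ and $w^T\Sigma w=\mathcal E(y)=q$. Inequality (5.4) gives (a). Part (c) follows from (a) with Theorem 2.1, and from (5.5).

For (b), use Lemma 5.3 to choose a symmetric $f$ with $\mathbf g=w^*$. Its scale does not affect $R(w)/R_1(q)$. Then $f_k=(\Sigma w^*)_k$ and $R_1(q)=1/q$, while
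$$R(w)=\frac{w^T\Sigma w}{(w^T\Sigma w^*)^2}\ge\frac1{w^{*T}\Sigma w^*}=\frac1q.$$
Equality holds only if $w\propto w^*$. ∎

**Proof of Theorem 3.1.** In (5.4) take $w=\mathbf 1$ and $y_k=z_k^2$. Then $\mathcal E(y)=\sum_kz_k$, which gives (3.2). Equality holds when $g_k\propto1/z_k$, and Lemma 5.3 supplies such an $f$. Applying (5.4) to this $f$ shows that
$$\lambda_q\le\frac{q^3(q+2)}{12}\cdot\frac{\mathcal E(y)}{(\sum_k\sqrt{y_k})^4}\qquad\text{for every positive }y. \tag{5.9}$$

*The case $q\le6$.* Take $y=\Sigma\mathbf 1$, so that $y_k\propto k(q+1-k)$. The right side of (5.9) becomes $\{q\sum y_k/(\sum\sqrt{y_k})^2\}^2$. Here $\max y_k/\min y_k\le2$. The Kantorovich inequality therefore gives
$$\lambda_q\le\Big\{\frac{(1+\sqrt2)^2}{4\sqrt2}\Big\}^2<1.07<\frac{125}{108}.$$

*The case $q\ge7$.* Let $Q_0$ be the quantile function of the density $\frac34(1-x^2)$ on $(-1,1)$, and put $\zeta=1-Q_0^2$. Direct calculation shows that $\zeta$ is concave and that
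$$\int_0^1\zeta=\frac45,\qquad(\zeta^2)'=-\frac{16}3Q_0,\qquad\int_0^1\{(\zeta^2)'\}^2=\frac{256}{45}.$$
Writing $s=1+Q_0(u)$, we have $u=s^2(3-s)/4$ and $\zeta(u)=s(2-s)$. Hence $\zeta(u)^2\le16u/3$.

Take $y_k=\zeta(\tau_k)^2$. By (5.3) and the Cauchy–Schwarz inequality, $\mathcal E(y)\le256/45$. By concavity and $\delta\le1/8$,
$$\sum_k\zeta(\tau_k)\ge\frac1\delta\int_{\delta/2}^{1-\delta/2}\zeta\ge\frac45(q+1)-\frac23\sqrt{\frac{8\delta}3}\ge\frac45\Big(q+\frac12\Big).$$
Also $q^3(q+2)<(q+\frac12)^4$, by the inequality of arithmetic and geometric means. So (5.9) gives
$$\lambda_q<\frac1{12}\cdot\frac{256}{45}\cdot\Big(\frac54\Big)^4=\frac{125}{108}.$$

*The bounds (3.3).* On $\mathcal C$, the lower bound comes from the uniform density, and the upper bound from (3.2) and Theorem 2.1.

On $\mathcal U$, use (5.5) with $w=\mathbf 1$ and $y_k=z_k^2$, which is symmetric and concave. Both $z_k$ and $\theta_k$ are nondecreasing in $\min(k,q+1-k)$. Chebyshev's sum inequality gives $\sum z_k\sqrt{\theta_k}\ge(\sum z_k)\,q^{-1}\sum\sqrt{\theta_k}$, and hence $R_2(q)\le\lambda_q\kappa_q$.

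*The limits.* The standardized version of $\frac34(1-x^2)$ belongs to $\mathcal C\cap\mathcal U$. For this density, convergence of Riemann sums gives $R_2(q)\to\{12(\int f^2)^2\}^{-1}=125/108$. Together with (3.3) and $\lambda_q<125/108$, this shows that $\lambda_q$ and both suprema tend to $125/108$. ∎

**Proof of Theorem 3.2.** The three coefficients in (5.1) sum to $\|K_0^*\|^2$, so we must show that the middle one is nonnegative. Let $\mu$ and $s^2$ be the mean and variance of $K$ on $[-c,\infty)$. Then $K_0^*=K\{1-\mu(x-\mu)/s^2\}$, and
$$\langle K,K_0^*-K\rangle=\frac\mu{s^2}\Big(\mu\int K^2-\int xK^2\Big).$$
By symmetry, $\mu=\int_c^\infty xK\ge0$ and $\int xK^2=\int_c^\infty xK^2$. If $\mu=0$, there is nothing to prove.

Otherwise, put $\bar K=\int_c^\infty K^2/\int_c^\infty K$. Since $K$ is nonincreasing on $[c,\infty)$, Chebyshev's integral inequality gives $\int_c^\infty xK^2\le\mu\bar K$. Since $K\ge\bar K$ on $(-c,c)$, we also have $\int K^2\ge\bar K$. The middle coefficient is therefore nonnegative.

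Finally, $R_{12}\le(R_1R_2)^{1/2}$ by the Cauchy–Schwarz inequality. Also $\lambda_q\ge1$, because $R_1=R_2$ for the uniform density. So each of $R_1$, $R_{12}$ and $R_2$ is at most $\lambda_qR_1$. ∎

## 6 Discussion

For a fixed $q$, the safety of local CQR depends on the shape of the error density. When $f^{-2}$ is convex, the asymptotic variance for the regression function at an interior point exceeds that of least squares by at most the fraction $2/q$. Unimodality alone allows a threefold increase, through a sharp drop in the density just inside the extreme quantiles. The balanced estimator removes this weakness as $q$ grows.

The results have three limitations.

- They concern asymptotic variances for a fixed error distribution. They are not risk bounds at a given sample size.
- The inequalities on $\mathcal C$, inequality (3.2) and the bound $R_*\le R_1$ do not use symmetry. Their interpretation through Theorem 5.1 does, since without it the estimators need not be consistent for $m$.
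- We have not found the exact value of $\sup_{\mathcal C}R_2(q)$ for general $q$. The bounds (3.3) determine it to within the factor $\lambda_q$, which is about $1.06$ at $q=9$. Nor do we claim that the bounds in Theorem 2.3(c) are sharp.

## References

Bickel PJ. On some robust estimates of location. Ann. Math. Statist. 1965;36:847–858.

Bickel PJ, Lehmann EL. Descriptive statistics for nonparametric models II. Location. Ann. Statist. 1975;3:1045–1069.

Bloznelis D, Claeskens G, Zhou J. Composite versus model-averaged quantile regression. J. Statist. Plann. Inference 2019;200:32–46.

Chernoff H, Savage IR. Asymptotic normality and efficiency of certain nonparametric test statistics. Ann. Math. Statist. 1958;29:972–994.

Fan J, Gijbels I. Local Polynomial Modelling and Its Applications. London: Chapman & Hall; 1996.

Feng L, Zou C, Wang Z. Local Walsh-average regression. J. Multivariate Anal. 2012;106:36–48.

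Gastwirth JL, Wolff SS. An elementary method for obtaining lower bounds on the asymptotic power of rank tests. Ann. Math. Statist. 1968;39:2128–2130.

Hodges JL, Lehmann EL. The efficiency of some nonparametric competitors of the t-test. Ann. Math. Statist. 1956;27:324–335.

Huang X, Zhan Z. Local composite quantile regression for regression discontinuity. J. Bus. Econom. Statist. 2022;40:1863–1875.

Kai B, Li R, Zou H. Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. J. R. Statist. Soc. B 2010;72:49–69.

Knight K. Limiting distributions for $L_1$ regression estimators under general conditions. Ann. Statist. 1998;26:755–770.

Koenker R. A note on L-estimates for linear models. Statist. Probab. Lett. 1984;2:323–325.

Pollard D. Asymptotics for least absolute deviation regression estimators. Econometric Theory 1991;7:186–199.

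Scholz FW. A comparison of efficient location estimators. Ann. Statist. 1974;2:1323–1326.

Sun J, Gai Y, Lin L. Weighted local linear composite quantile estimation for the case of general error distributions. J. Statist. Plann. Inference 2013;143:1049–1063.

Young EH, Shah RD, Samworth RJ. Outrigger local polynomial regression. 2026. arXiv:2603.11282.

Zhao Z, Xiao Z. Efficient regressions via optimally combining quantile information. Econometric Theory 2014;30:1272–1314.

Zou H, Yuan M. Composite quantile regression and the oracle model selection theory. Ann. Statist. 2008;36:1108–1126.
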